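# The Limiting Null Distribution of Quadratic Scan Statistics Under General Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the null distribution of the quadratic scan (Q-SCAN) statistic, which is used to find signal regions in whole genome association studies. For $p$ Gaussian scores that are $M_p$-dependent, Li, Liu and Lin (2017) proved that the statistic divided by $\sqrt{2\log p}$ tends to one. We prove that it has a Gumbel limit under the same hypotheses, and under much weaker ones. The maximal window length is unrestricted, no stationarity is assumed, and finite-range dependence is not needed. In particular, the limit holds for every covariance matrix whose eigenvalues are bounded away from zero and infinity. Under a local summability condition we also give an explicit formula for the significance level, and hence a threshold with asymptotically exact family-wise error rate that needs no simulation. Both results allow windows only slightly longer than $\log p$, and this range cannot be enlarged.

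## 1 Introduction

Much of the variation found by whole genome sequencing lies outside genes, where there is no natural unit on which to test for association. Scan procedures address this by testing every run of consecutive variants whose length is in a given range. The Q-SCAN procedure of Li, Liu and Lin (2017) scores a run by the standardized sum of its squared score statistics, so that effects of opposite signs reinforce each other. Its threshold is a quantile of the largest score $Q_{\max}$ under the null hypothesis.

The main theorem of Li, Liu and Lin (2017) states that $Q_{\max}/\sqrt{2\log p}\to1$ in probability. This locates $Q_{\max}$ up to $o(\sqrt{\log p})$, which does not distinguish one significance level from another. Those authors therefore simulate the threshold. They pose two problems: to approximate the significance level analytically, and to go beyond $M_p$-dependence.

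Limit laws for scans over many window lengths are well understood for independent observations. The Gaussian case is due to Siegmund and Venkatraman (1995); see also Kabluchko (2007) and Sharpnack and Arias-Castro (2016). Kabluchko and Wang (2014) treated light-tailed i.i.d. variables, and Fang and Siegmund (2016) obtained Poisson approximations with rates. Genetic scores are correlated through linkage disequilibrium (LD), and the correlation changes along the genome, so these results do not apply.

For dependent data, Koike (2019, Theorem 3.1) approximates a maximum of Gaussian quadratic forms by the maximum of a Gaussian vector. Here his condition requires windows much longer than $\log^6p$, and the law of the Gaussian maximum remains to be found. Köhne and Mies (2025) obtain upper-tail limits for a differently weighted scan of locally stationary series. Zhang, Wang and Yao (2023) weaken $M_p$-dependence for a different detection algorithm, and Wu (2026) studies Euclidean moving sums; both calibrate by resampling or simulation. We know of no limit law for $Q_{\max}$ under the hypotheses of Li, Liu and Lin (2017).

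In this paper we prove such a law and address both of their problems. Theorem 1 has weaker hypotheses than their main theorem and determines the threshold up to $o(1/\sqrt{\log p})$. Theorem 2 gives the significance level explicitly for nonstationary LD. Theorem 3 gives closed forms in the stationary case.

The proofs build on several known ideas. Ehrhard's (1983) inequality lets us handle arbitrary local correlation; it has been applied to Gaussian convex functions and maxima by Paouris and Valettas (2018), Chen (2026) and Vijaykumar (2026). Distant regions are decoupled by Gaussian interpolation, in the tradition of Berman (1964) and Chernozhukov, Chetverikov and Kato (2015). The explicit formula uses exponential tilting (Bahadur and Ranga Rao 1960) and the local analysis of Pickands (1969) and Siegmund and Venkatraman (1995).

Section 2 describes the model and the analytic threshold. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

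## 2 The Statistical Model and the Quadratic Scan Statistic

### 2.1 The Null Model

Under the global null hypothesis the scores satisfy $U=(U_1,\dots,U_p)^T\sim N(0,\Sigma)$. The matrix $\Sigma$ may depend on $p$ and may be singular. We assume throughout that $\Sigma_{ii}\ge c_0$ for a constant $c_0>0$.

A *window* is an interval $I\subset\{1,\dots,p\}$ with $L_{\min}\le|I|\le L_{\max}$. Let $\Sigma_I$ be the covariance matrix of $(U_i)_{i\in I}$, and put
$$
V_I=\sum_{i,j\in I}\Sigma_{ij}^2,\qquad Q(I)=\frac{\sum_{i\in I}U_i^2-\operatorname{tr}\Sigma_I}{\sqrt{2V_I}},\qquad Q_{\max}=\max_I Q(I).
$$
The correlation of $Q(I)$ and $Q(J)$ is $\rho(I,J)=(V_IV_J)^{-1/2}\sum_{i\in I,j\in J}\Sigma_{ij}^2$. We write $h_\alpha$ for the $(1-\alpha)$ quantile of $Q_{\max}$, where $\alpha\in(0,1)$ is fixed.

### 2.2 An Analytic Threshold for the Family-Wise Error Rate

Define
$$
v_i=\sum_{|j-i|<L_{\min}/2}\Sigma_{ij}^2,\qquad R_I(u)=\sup_{\theta\ge0}\{\theta u-\log \mathrm E\,e^{\theta Q(I)}\}.
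$$
The number $v_i$ is an unstandardized LD score (Bulik-Sullivan et al. 2015). The function $R_I$ is computed from the eigenvalues of $\Sigma_I$. We approximate $\mathbb P(Q_{\max}>u)$ by $1-e^{-\Lambda(u)}$, where
$$
\Lambda(u)=\frac{u^3}{4\sqrt{2\pi}}\sum_{I=[i,j]}\frac{v_iv_j}{V_I^2}\,e^{-R_I(u)}\tag{1}
$$
and the sum is over all windows. The analytic threshold $\hat h_\alpha$ is the solution in $[2,\infty)$ of $\Lambda(u)=-\log(1-\alpha)$.

## 3 Asymptotic Properties of the Quadratic Scan Statistic

### 3.1 The Limiting Null Distribution

Li, Liu and Lin (2017, Theorem 1) assume the following.

- **(A)** The eigenvalues of every $\Sigma_I$ are at most a constant $K_0$.
- **(B)** $L_{\min}/\log p\to\infty$ and $\log L_{\max}/\log p\to0$.
- **(C)** The sequence $U$ is $M_p$-dependent, with $\log M_p/\log p\to0$.

We keep (A) and weaken the other two. Put
$$
N=p/L_{\min},\qquad a_p=\sqrt{2\log N}.
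$$
Choose integers $M_p$ with $L_{\min}\le M_p\le L_{\min}\,p^{o(1)}$, and let $H_p=\lceil M_p\log^7p\rceil$. A window is *short* if $|I|\le H_p$. Two windows are *distant* if their distance exceeds $M_p$. Let $r_p$ be the largest value of $\rho(I,J)$ over distant short windows.

**Theorem 1.** *Assume (A) and the following two conditions.*

- **(B′)** *$L_{\min}/\log p\to\infty$ and $\limsup\log L_{\min}/\log p<1$.*
- **(C′)** *$\limsup r_p<1$, and at least one of the following holds:*
  - *(i) $r_p\log p\to0$ and $L_{\min}/\log^2p\to\infty$;*
  - *(ii) $r_p\log^3p=O(1)$;*
  - *(iii) $\operatorname{tr}(\Sigma^2)\le p^{1+o(1)}$.*

*Then there are constants $b_p\sim a_p$ such that, for every real $x$,*
$$
\mathbb P\{a_p(Q_{\max}-b_p)\le x\}\to\exp(-e^{-x}).
$$
*In particular, $h_\alpha=b_p-\log\{-\log(1-\alpha)\}/a_p+o(1/a_p)$.*

Under (B) and (C) we may enlarge $M_p$ to be at least $L_{\min}$. Then $r_p=0$ and $a_p\sim\sqrt{2\log p}$. Thus Theorem 1 contains the earlier theorem and adds a limit law with no further hypothesis.

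Condition (C′) does not require correlations to decay. Suppose only that all eigenvalues of $\Sigma$ lie in $[c_0,K_0]$. Then (A) holds for every $L_{\max}\le p$, and (iii) holds. For disjoint $I,J$, let $D$ be the diagonal matrix with entries $(2V_I)^{-1/2}$ on $I$, $-(2V_J)^{-1/2}$ on $J$, and zero elsewhere. Then
$$
1-\rho(I,J)=\operatorname{tr}(\Sigma D\Sigma D)\ge c_0^2\operatorname{tr}D^2\ge c_0^2/K_0^2 .
$$
So Theorem 1 applies to every such matrix.

The weaker condition also matters for sequencing data. Condition (C) forces $\operatorname{rank}\Sigma\ge p^{1-o(1)}$, while a score covariance matrix from $n$ subjects has rank at most $n$. If instead $|\Sigma_{ij}|\le C\sqrt{\log p/n}$ for $|i-j|>M_p$, then $r_p=O(H_p\log p/n)$. Hence (ii) holds once $n\ge M_p\log^{11}p$.

### 3.2 The Significance Level

The constant $b_p$ depends on how exceedances cluster. It becomes explicit when the LD that matters has a range shorter than $L_{\min}/\log p$.

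**Theorem 2.** *Assume the conditions of Theorem 1 and the following.*

- **(F)** *For some $m_p=o(L_{\min}/\log p)$, $\ \max_i\sum_{m_p<|j-i|\le3H_p}\Sigma_{ij}^2\to0$.*
- **(G)** *$(1-L_{\min}/L_{\max})\log p\to\infty$.*

*Then*
$$
\sup_{u\ge2}\big|\mathbb P(Q_{\max}\le u)-e^{-\Lambda(u)}\big|\to0 .
$$
*For large $p$ the threshold $\hat h_\alpha$ exists and is unique, $\hat h_\alpha-h_\alpha=o(1/a_p)$, and $\mathbb P(Q_{\max}>\hat h_\alpha)\to\alpha$.*

The LD scores $v_i$ may vary arbitrarily from one variant to the next. Condition (G) excludes only scans whose windows all have nearly the same length.

**Theorem 3.** *Let $\Sigma_{jk}=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm i(j-k)\omega}f(\omega)\,d\omega$ for a fixed bounded spectral density $f$. Put $\tau_k=(2\pi)^{-1}\int f^k$ and $\chi=\tau_3/\tau_2^{3/2}$. Assume (B′) and $L_{\max}/L_{\min}\to\varrho\in(1,\infty]$. Then Theorems 1 and 2 apply, and the following hold.*

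*(a) If $\log^3N/L_{\min}\to\gamma\in[0,\infty)$, one may take*
$$
b_p=a_p+\frac{\frac32\log\log N+\log\{\mathcal H/(2\sqrt\pi)\}}{a_p},\qquad \mathcal H=\int_1^\varrho x^{-2}\exp\Big(\frac{4\chi}{3}\sqrt{\gamma/x}\Big)dx .
$$

*(b) If $\log^3N/L_{\min}\to\infty$, then*
$$
b_p=a_p+\{1+o(1)\}\frac{2\sqrt2\,\chi\log N}{3\sqrt{L_{\min}}}+O\Big(\frac{\log\log p}{a_p}\Big).
$$

The case $\gamma=0$ has the form of the known law for Brownian increments (Kabluchko 2007). For $\gamma>0$ the skewness of $Q(I)$ shifts the limit.

### 3.3 Sharpness of the Conditions

The lower bound on $L_{\min}$ cannot be relaxed. Take $\Sigma=\mathrm{Id}$ and $L_{\min}=L_{\max}\sim\gamma\log p$. The law of Erdős and Rényi (1970) gives $Q_{\max}/\sqrt{2\log p}\to x\sqrt\gamma/2$, where $x>0$ solves $x-\log(1+x)=2/\gamma$. This limit exceeds one for every $\gamma>0$.

The rate in (C′)(i) cannot be relaxed either. The phenomenon is the one found by Mittal and Ylvisaker (1975) for Gaussian sequences.

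**Proposition 1.** *Let $L_{\min}=L_{\max}$ satisfy (B′) and $L_{\min}/\log^2p\to\infty$, and let $\gamma>0$. There are covariance matrices satisfying (A), with $r_p=\gamma^2/a_p^2$, for which $a_p(Q_{\max}-b_p)$ does not tend to the Gumbel law for any choice of $b_p$.*

## 4 Discussions

We have shown that the Q-SCAN statistic has a Gumbel limit whenever the known first-order law applies, and for many covariance matrices with no finite range of dependence. Under (F) and (G), formula (1) replaces the Monte Carlo step asymptotically.

Some questions remain. Without (F) and (G), our centering is defined through local exceedance probabilities and has no closed form. When $L_{\min}=O(\log^2p)$ and (iii) fails, we do not know the best rate for $r_p$. Like Li, Liu and Lin (2017), we take the scores to be exactly Gaussian. Finally, we prove no rate of convergence and report no simulations. The value $L_{\min}=40$ recommended in practice is not large compared with $\log p$, so the accuracy of (1) there needs separate study.

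## Appendix

We begin with two known results. Here $\Phi$ is the standard normal distribution function.

**Lemma 1 (Ehrhard 1983).** *If $Z$ is a standard Gaussian vector and $F$ is convex, then $t\mapsto\Phi^{-1}\{\mathbb P(F(Z)\le t)\}$ is concave.*

**Lemma 2 (see Siegmund 1985).** *Let $W(t)+|t|/2$ be a two-sided standard Brownian motion, and let $\eta>0$. Then*
$$
\mathbb P\{W(s\eta)<0\text{ for all integers }s\ne0\}=\exp\Big\{-2\sum_{k\ge1}k^{-1}\Phi(-\sqrt{k\eta}/2)\Big\}=:\frac\eta2\,\nu(\sqrt\eta),
$$
*and $\nu(x)\to1$ as $x\to0$.*

### Gaussian Quadratic Forms

Write $a=a_p$. By (B′), $a^2\asymp\log p$, and $p^{o(1)}$ is the same as $N^{o(1)}$. Constants $c,C>0$ may change from line to line. All estimates are for large $p$ and are uniform over the windows and families involved. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

Write $U_i=g_i^TZ$ with $Z$ standard Gaussian. For symmetric $B$ let $q(B)=Z^TBZ-\operatorname{tr}B$. Then $Q(I)=q(A_I)$, where
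$$
A_I=G_I/s_I,\qquad G_I=\sum_{i\in I}g_ig_i^T,\qquad s_I=\sqrt{2V_I}.
$$
Condition (A) gives $V_I\asymp|I|$ and $c_0^2\le v_i\le K_0^2$. Moreover,
$$
A_I\succeq0,\quad\|A_I\|_F^2=\tfrac12,\quad\|A_I\|\le C|I|^{-1/2}\le\kappa,\quad \rho(I,J)=2\operatorname{tr}(A_IA_J)=1-\|A_I-A_J\|_F^2,
$$
where $\kappa=CL_{\min}^{-1/2}=o(1/a)$.

Each row of $\Sigma_I$ has squared norm at most $K_0^2$. Hence $|V_I-V_J|\le C|I\triangle J|$. Also $\|G_I-G_J\|_*\le K_0|I\triangle J|$. Using $\|D\|_F^2\le\|D\|\|D\|_*$, we get, for $|I\triangle J|\le|I|/2$,
$$
\|A_I-A_J\|_*\le C|I\triangle J|\,|I|^{-1/2},\qquad\|A_I-A_J\|_F^2\le C|I\triangle J|/|I|.\tag{A.1}
$$

For $\|B\|\le1/4$, diagonalization gives
$$
\psi(B):=\log\mathrm Ee^{q(B)}=\sum_{k\ge2}\frac{2^{k-1}}k\operatorname{tr}B^k,\qquad\big|\psi(B)-\|B\|_F^2\big|\le3\|B\|\|B\|_F^2 .\tag{A.2}
$$
Chernoff's bound then gives, for every symmetric $B$ and $x>0$,
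$$
\mathbb P\{|q(B)|>C(\|B\|_F\sqrt x+\|B\|x)\}\le2e^{-x}.\tag{A.3}
$$

For $\|B\|\le1/4$, let $\mathbb P_B$ have density $e^{q(B)-\psi(B)}$. Under $\mathbb P_B$ we have $Z\sim N(0,S)$, with $S=(\mathrm{Id}-2B)^{-1}$ and $\frac23\mathrm{Id}\preceq S\preceq2\,\mathrm{Id}$. So, jointly in $D$, the law of $q(D)$ under $\mathbb P_B$ is the law under $\mathbb P$ of
$$
q(S^{1/2}DS^{1/2})+\operatorname{tr}\{(S-\mathrm{Id})D\}.\tag{A.4}
$$

Finally, if $B$ has eigenvalues $\beta_j$, concavity of $\log(1+x)$ gives
$$
|\mathrm Ee^{\mathrm iq(B)}|=\prod_j(1+4\beta_j^2)^{-1/4}\le(1+\|B\|_F^2)^{-1}\quad\text{if }\|B\|\le\|B\|_F/2.\tag{A.5}
$$

**Lemma 3.** *Let $u\asymp a$, and let $\theta=\theta_I(u)$ be the maximizer in $R_I(u)$. Put*
$$
\pi_I(u)=\frac{e^{-R_I(u)}}{u\sqrt{2\pi}},\qquad S_I=(\mathrm{Id}-2\theta A_I)^{-1},\qquad\mu_I(D)=\operatorname{tr}\{(S_I-\mathrm{Id})D\}.
$$

*(a) We have $\theta\le u$, $\theta\sim u$, $\mathbb P(Q(I)>u)\sim\pi_I(u)$, $R_I(u)\le u^2/2$, and*
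$$
R_I(u)=\frac{u^2}2-\frac43u^3\operatorname{tr}A_I^3+O(u^4/|I|)=\frac{u^2}2-O(u^3|I|^{-1/2}).
$$

*(b) If $\|D\|_F=O(1)$, $\|D\|\to0$ and $\operatorname{tr}(A_ID)\to0$, then*
$$
\mathrm E\{e^{\mathrm iq(D)}\mid Q(I)>u\}=\exp\{\mathrm i\mu_I(D)-\|D\|_F^2\}+o(1).
$$

*(c) If $\|D\|\le1/16$, then*
$$
\mathrm E\{e^{q(D)};Q(I)>u\}\le C\pi_I(u)\exp\{\psi(\theta A_I+D)-\psi(\theta A_I)\}.
$$

**Proof.** By (A.2), $\psi(\theta A_I)=\theta^2/2+\frac43\theta^3\operatorname{tr}A_I^3+O(\theta^4/|I|)$, and all terms of the series are nonnegative. The equation $\partial_\theta\psi(\theta A_I)=u$ therefore gives $0\le u-\theta=O(u^2|I|^{-1/2})$. The statements about $\theta$ and $R_I$ follow.

Under $\mathbb P_{\theta A_I}$ the mean of $Q(I)$ is $u$. Put $\tilde A=S_I^{1/2}A_IS_I^{1/2}$, $\tilde D=S_I^{1/2}DS_I^{1/2}$ and $\varphi(t)=\mathrm Ee^{\mathrm iq(t\tilde A+\tilde D)}$. By (A.4) and Fourier inversion,
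$$
\mathrm E\{e^{\mathrm iq(D)};Q(I)>u\}=e^{-R_I(u)+\mathrm i\mu_I(D)}\,\frac1{2\pi}\int\frac{\varphi(t)}{\theta+\mathrm it}\,dt .
$$
Since $\|S_I-\mathrm{Id}\|\to0$, we have $\varphi(t)=\exp(-t^2/2-\|D\|_F^2)+o(1)$ for each fixed $t$. By (A.5), $|\varphi(t)|\le C/(1+t^2)$. Dominated convergence shows that the right side equals $\pi_I(u)[\exp\{\mathrm i\mu_I(D)-\|D\|_F^2\}+o(1)]$. This proves the tail formula (take $D=0$) and (b).

For (c), put $B=\theta A_I+D$. The expectation equals $e^{\psi(B)}\mathrm E_B\{e^{-\theta Q(I)};Q(I)>u\}$. By (A.4) and (A.5), $Q(I)$ has a density bounded by $C$ under $\mathbb P_B$. The expectation is thus at most $Ce^{\psi(B)-\theta u}/\theta$. ∎

Since $R_I'=\theta_I$, part (a) also gives $\pi_I(u+x/a)\sim e^{-x}\pi_I(u)$ for $u\sim a$ and fixed $x$.

### The Limiting Null Distribution

For a family $\mathcal F$ of windows, write $Q(\mathcal F)=\max_{I\in\mathcal F}Q(I)$.

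**Lemma 4.** *Suppose that the windows of $\mathcal F$ have length at least $\ell$ and lie in an interval of length $m$. There is $\mathcal F'\subset\mathcal F$ with $|\mathcal F'|\le C(m/\ell)\log^6p$ and*
$$
\mathbb P\{Q(\mathcal F)>Q(\mathcal F')+C/a\}\le p^{-10}.
$$

**Proof.** Consider the windows with $2^j\le|I|<2^{j+1}$. If $2^j<\log^3p$, keep them all. Otherwise group them by rounding both endpoints to a grid of mesh $\lceil2^j/\log^2p\rceil$, and keep one from each group. In both cases at most $C(m/2^j)\log^6p$ windows are kept.

For $I,J$ in one group, $\|A_I-A_J\|_F\le C/\log p$ by (A.1), and $\|A_I-A_J\|\le C\log^{-3/2}p$. Apply (A.3) with $x=13\log p$ and take a union bound over at most $p^2$ windows. ∎

Call a nonempty family of short windows *local* if it lies in an interval of length $H_p\log^2p$. For such a family, Lemma 4 gives $|\mathcal F'|=p^{o(1)}$.

**Lemma 5.** *Let $\mathcal F$ be local, and put $\bar F(t)=\mathbb P\{Q(\mathcal F)>t\}$.*

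*(a) Uniformly on $[a/4,2a]$, $\log\bar F(t)\sim-t^2/2$.*

*(b) On $[a/3,3a/2]$, $\log\bar F$ is absolutely continuous, with derivative $-\{1+o(1)\}t$ uniformly.*

*(c) There is a constant $\delta>0$ with the following property. Let $\mathcal G$ be a local family whose windows are distant from those of $\mathcal F$. Compute $Q(\mathcal F)$ and $Q(\mathcal G)$ from two jointly Gaussian standard vectors with cross-covariance $s\,\mathrm{Id}$, where $0\le s\le1$. Then both exceed $(1-\delta)a$ with probability at most $N^{-1-\delta}$.*

**Proof.** For (a), the lower bound follows from Lemma 3(a) applied to one window. The upper bound follows from Lemmas 3(a) and 4.

For (b), note that $Q(\mathcal F)$ is convex in $Z$ because each $A_I\succeq0$. By Lemma 1, $g=\Phi^{-1}(1-\bar F)$ is concave. By (a), $g(t)=t+o(a)$ on $[a/4,2a]$. Comparison with the chords to $a/4$ and to $2a$ shows that both one-sided derivatives of $g$ are $1+o(1)$ on $[a/3,3a/2]$. Mills' ratio now gives
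$$
-(\log\bar F)'=\frac{g'\,\Phi'(g)}{1-\Phi(g)}\sim t .
$$

For (c), put $r=\limsup r_p<1$. For $I\in\mathcal F$ and $J\in\mathcal G$, the sum of the two statistics is a centered quadratic form. Its variance is $2+2s^2\rho(I,J)$, and its matrix has norm at most $2\kappa$. For $y\asymp a$, (A.2) and Chernoff's bound show that it exceeds $2y$ with probability at most $\exp[-\{1+o(1)\}y^2/(1+r)]$. Apply Lemma 4 to both families, and choose $\delta$ with $2(1-\delta)^2/(1+r)>1+\delta$. ∎

**Lemma 6.** *Let $\mathcal F_1,\dots,\mathcal F_n$ be local families such that windows from different families are distant. Put $Y_k=Q(\mathcal F_k)$. If $u\sim a$ and $\sum_k\mathbb P(Y_k>u)=O(1)$, then*
$$
\mathbb P(\max_kY_k\le u)=\exp\Big\{-\sum_k\mathbb P(Y_k>u)\Big\}+o(1).
$$

**Proof.** Fix $T\ge\max(4,2/\delta)$. Put $\beta=Ta$ and $f(y)=\exp\{-e^{\beta(y-u)}\}$.

*Step 1: smoothing.* Let $\bar F_k$ be the tail function of $Y_k$. For all real $y$,
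$$
|\bar F_k(u-y)-\bar F_k(u)|\le\bar F_k(u)(e^{2a|y|}-1).
$$
For $|y|\le a/3$ this follows from Lemma 5(b). For $y>a/3$ it follows from $\bar F_k(u)\ge e^{-2a^2/3}$, and for $y<-a/3$ it is trivial.

If $G$ is an independent standard Gumbel variable, then $f(y)=\mathbb P(y+G/\beta\le u)$. Therefore
$$
\mathrm E|f(Y_k)-1\{Y_k\le u\}|=\mathrm E|\bar F_k(u-G/\beta)-\bar F_k(u)|\le C\bar F_k(u)/T.\tag{A.6}
$$

*Step 2: interpolation.* Let $Z,Z_1,\dots,Z_n$ be independent standard Gaussian vectors, and let $Z_k(s)=\sqrt s\,Z+\sqrt{1-s}\,Z_k$. Compute $Y_k(s)$ from $Z_k(s)$, and put $z_k=e^{\beta\{Y_k(s)-u\}}$.

For smooth functions $\phi_k$, Gaussian integration by parts gives
$$
\frac d{ds}\mathrm E\prod_k\phi_k(Z_k(s))=\sum_{k<l}\mathrm E\Big\{\langle\nabla\phi_k,\nabla\phi_l\rangle\prod_{j\ne k,l}\phi_j\Big\}.
$$
By mollification, the integrated identity holds for $\phi_k=f\circ Y_k$. Indeed, this function is bounded and locally Lipschitz, and almost everywhere $\nabla Y_k(x)=2A_Ix$ for a maximizing $I\in\mathcal F_k$. Hence
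$$
\Big|\mathrm E\prod_kf(Y_k)-\prod_k\mathrm Ef(Y_k)\Big|\le4\beta^2\sup_s\mathrm E\sum_{k<l}z_kz_l\,e^{-\sum_jz_j}\,\Delta_{kl},\tag{A.7}
$$
where $\Delta_{kl}=\max_{I\in\mathcal F_k,J\in\mathcal F_l}|Z_k(s)^TA_IA_JZ_l(s)|$.

The form $Z_k(s)^TA_IA_JZ_l(s)$ has mean $s\rho(I,J)/2$. As a quadratic form in $(Z,Z_k,Z_l)$, its Frobenius and operator norms are at most those of $A_IA_J$. We have $\|A_IA_J\|\le\kappa^2$ and
$$
\|A_IA_J\|_F^2=\operatorname{tr}(A_I^2A_J^2)\le\kappa^2\rho(I,J).
$$
There are at most $p^4$ pairs $(I,J)$. So by (A.3), the maximum absolute value of these forms over any set of pairs with $\rho(I,J)\le r$ has $L^m$ norm at most $C_m\epsilon(r)$ for each fixed $m$, where
$$
\epsilon(r)=r+\kappa a\sqrt r+\kappa a^2\min(\kappa,\sqrt r).
$$

Put $r=r_p$ in cases (i) and (ii), and $r=\log^{-3}p$ in case (iii). In case (i), $r$ and $\kappa$ are both $o(a^{-2})$. In the other cases, $r=O(a^{-6})$ and $\kappa=o(1/a)$. Thus $\epsilon(r)=o(a^{-2})$ in every case.

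Call $(k,l)$ exceptional if $\rho(I,J)>r$ for some $I\in\mathcal F_k$ and $J\in\mathcal F_l$. We have the deterministic bound
$$
\sum_{k<l}z_kz_l\,e^{-\sum_jz_j}\le\sup_{x\ge0}x^2e^{-x}\le1 .
$$
So the pairs that are not exceptional contribute at most $C\beta^2\epsilon(r)=o(1)$ to (A.7).

Exceptional pairs occur only in case (iii). Each accounts for at least $cL_{\min}\log^{-3}p$ of the sum $\operatorname{tr}\Sigma^2=\sum_{i,j}\Sigma_{ij}^2$. Different pairs use different entries, so there are at most $N^{1+o(1)}$ of them. For each one, $z_kz_le^{-\sum_jz_j}\le\min(1,z_k,z_l)$. By Lemma 5(c) and the choice of $T$,
$$
\mathrm E\min(1,z_k,z_l)\le N^{-1-\delta}+e^{-\beta\{u-(1-\delta)a\}}\le2N^{-1-\delta}.
$$
Since $\epsilon(1)=O(1)$, Hölder's inequality with large $m$ bounds the contribution of each pair by $C\beta^2N^{-1-\delta/2}$. Hence (A.7) tends to zero.

*Step 3: conclusion.* By (A.6) and (A.7),
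$$
\Big|\mathbb P(\max_kY_k\le u)-\prod_k\mathbb P(Y_k\le u)\Big|\le C/T+o(1).
$$
Let $T\to\infty$. Since $\max_k\bar F_k(u)\to0$, the product is $\exp\{-\sum_k\bar F_k(u)\}+o(1)$. ∎

**Proof of Theorem 1.** *Step 1: blocks.* Divide the possible starting points of windows into consecutive *segments* of length $2H_p$, the last possibly shorter. There are $N^{1+o(1)}$ segments. Short windows that start in different, nonadjacent segments are distant.

Let $X_j$ be the maximum of $Q(I)$ over short windows starting in segment $j$, and put $\Lambda_1(t)=\sum_j\mathbb P(X_j>t)$. By Lemma 5(a), there is $t_p\sim a$ with $\Lambda_1(t_p)=1$. Some residue class of indices $j$ modulo $\lceil\log p\rceil$ contributes at most $1/\log p$ to $\Lambda_1(t_p)$. Mark the segments in that class. By Lemma 5(b),
$$
\sum_{j\text{ marked}}\mathbb P(X_j>u)\to0\qquad\text{whenever }u=t_p+O(1/a).\tag{A.8}
$$

Cut the sequence of segments after each marked one, and call the pieces *blocks*. The short windows starting in one block form a local family. Let $Y_k$ be their maximum for block $k$, and put
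$$
\Lambda_2(t)=\sum_k\mathbb P(Y_k>t).
$$

*Step 2: centering.* Apply Bonferroni's inequality within each block, first to the even segments and then to the odd ones. In total there are at most $N^{1+o(1)}$ pairs, so by Lemma 5(c) their joint exceedance probabilities sum to $o(1)$. Thus $\frac12-o(1)\le\Lambda_2(t_p)\le1$.

By Lemma 5(b), there is $b_p=t_p+O(1/a)$ with $\Lambda_2(b_p)=1$. Moreover, for fixed $x$ and $u=b_p+x/a$,
$$
\Lambda_2(u)\to e^{-x}.\tag{A.9}
$$
After the marked segments are removed, windows from different blocks are distant. Lemma 6 and (A.8) then give $\mathbb P(\max_kY_k\le u)\to\exp(-e^{-x})$.

*Step 3: long windows.* Take the windows of length $L_{\min}$ starting at $1,1+3M_p,1+6M_p,\dots$. They are pairwise distant, and each block contains at most $p^{o(1)}$ of them. Bonferroni's inequality and Lemmas 3(a) and 5(c) give
$$
\Lambda_2(u)\ge c(p/M_p)e^{-u^2/2}/a-o(1).
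$$
By (A.9), it follows that
$$
pe^{-u^2/2}\le CM_pa.\tag{A.10}
$$
If $|I|>H_p$, then $R_I(u-C/a)\ge u^2/2-O(1)$ by Lemma 3(a). By Lemma 4, the probability that some such window has $Q(I)>u$ is at most
$$
C(p/H_p)e^{-u^2/2}\log^6p+p^{-10}\le Ca/\log p+p^{-10}\to0 .
$$
This proves the limit law. The expansion of $h_\alpha$ follows because the Gumbel distribution function is continuous and strictly increasing. ∎

### The Significance Level

Assume now (F) and (G) as well. Put
$$
d(I,J)=a^2\min\{1,|I\triangle J|/|I|\},\qquad v(E)=\sum_{i\in E}v_i ,
$$
and abbreviate $\pi_I(u)$ to $\pi_I$.

**Lemma 7.** *Let $I,J$ be short windows, let $u\sim a$, and write $d=d(I,J)$.*

*(a) For $0\le\theta\le2a$, $|\psi(\theta A_I)-\psi(\theta A_J)|\le C\kappa ad$. Hence $|\log(\pi_I/\pi_J)|\le C\kappa ad$.*

*(b) We have $a^2\|A_I-A_J\|_F^2\ge cd-o(1)$.*

*(c) If $d=O(1)$, then*
$$
2a^2\|A_I-A_J\|_F^2=a^2v(I\triangle J)/V_I+o(1),
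$$
$$
\mu_I\{a(A_J-A_I)\}=-\{1+o(1)\}a^2\|A_I-A_J\|_F^2+o(d).
$$

*(d) We have $\mathbb P\{Q(I)>u,\ Q(J)\ge Q(I)\}\le C\pi_Ie^{-cd}$.*

*(e) If $d\le\xi\le1$ and $y>0$, then $\mathbb P[Q(I)>u,\ a\{Q(I)-Q(J)\}>y]\le C\pi_Ie^{-cy/\sqrt\xi}$.*

**Proof.** (a) The terms with $k=2$ in (A.2) cancel. If $|I\triangle J|>|I|/2$, the other terms are $O(\kappa a^3)$ and $d\ge a^2/2$. Otherwise use
$$
|\operatorname{tr}A_I^k-\operatorname{tr}A_J^k|\le k(C|I|^{-1/2})^{k-1}\|A_I-A_J\|_*
$$
and (A.1). The second claim follows because both maximizers lie in $[0,2a]$.

(b) For distant windows, $\|A_I-A_J\|_F^2\ge1-r_p\ge c$. Otherwise $I\cup J$ lies in an interval of length $3H_p$. Put $\phi=1_I/s_I-1_J/s_J$, so that
$$
\|A_I-A_J\|_F^2=\sum_{i,j}\phi_i\phi_j\Sigma_{ij}^2 .
$$
By (F) and the bound $2|\phi_i\phi_j|\le\phi_i^2+\phi_j^2$, the terms with $|i-j|>m_p$ sum to $o(\sum_i\phi_i^2)$. In the other terms $\phi_j=\phi_i$, unless $i$ is within $m_p$ of one of the at most four jumps of $\phi$. Replacing $\phi_j$ by $\phi_i$ thus costs $O(m_p/L_{\min})=o(a^{-2})$. Also $\sum_{|j-i|\le m_p}\Sigma_{ij}^2\sim v_i$ by (F). Therefore
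$$
\|A_I-A_J\|_F^2=\{1+o(1)\}\Big\{\frac{v(I\setminus J)}{s_I^2}+\frac{v(J\setminus I)}{s_J^2}+v(I\cap J)\Big(\frac1{s_I}-\frac1{s_J}\Big)^2\Big\}+o(a^{-2}).
$$
The first two terms in braces sum to at least $c|I\triangle J|/|I\cup J|\ge cd/a^2$.

(c) If $d=O(1)$, then $s_J\sim s_I$ and the third term in braces is $O(a^{-4})$. This gives the first formula. For the second, use
$$
S_I-\mathrm{Id}=2\theta A_I+4\theta^2A_I^2S_I,\qquad2\operatorname{tr}\{A_I(A_J-A_I)\}=-\|A_I-A_J\|_F^2 .
$$
The term containing $A_I^2S_I$ contributes at most $Ca^3|I|^{-1}\|A_I-A_J\|_*\le C\kappa ad$.

(d) Put $\theta=\theta_I(u)$ and $D=\theta(A_J-A_I)/2$. At a matrix $B\succeq0$, the second derivative of $\psi$ in the direction $D$ is $2\operatorname{tr}(SDSD)\ge2\|D\|_F^2$, because $S\succeq\mathrm{Id}$. Hence
$$
\psi(\theta A_I+D)\le\tfrac12\psi(\theta A_I)+\tfrac12\psi(\theta A_J)-\|D\|_F^2 .
$$
On the event in question, $q(D)\ge0$. Apply Lemma 3(c), then (a) and (b), and recall that $\kappa a\to0$.

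(e) Put $D=c\,a(A_I-A_J)/\sqrt\xi$. By (A.1), we can choose $c$ so that $\|D\|_F\le1/16$. By (A.4), (A.2) and (c),
$$
\psi(\theta A_I+D)-\psi(\theta A_I)=\mu_I(D)+\psi(S_I^{1/2}DS_I^{1/2})=O(1).
$$
Apply Lemma 3(c) and Markov's inequality. ∎

For $I=[i,j]$, let $w_I=u^4v_iv_j\pi_I/(4V_I^2)$ be its term in (1). Let $\Lambda^*(u)$ be the sum of $w_I$ over short windows.

**Lemma 8.** *If $u\sim a$, then $\Lambda_2(u)\sim\Lambda^*(u)$.*

**Proof.** Fix a small $\eta>0$ and a large integer $T$. We let $p\to\infty$, then $T\to\infty$, and finally $\eta\to0$. Constants without subscripts do not depend on $\eta$ or $T$.

Identify a window with the pair of its endpoints. A *class* consists of the short windows that start in one block and satisfy $2^j\le|I|<2^{j+1}$ for one $j$. For each relevant $j$, put $\sigma_j=\eta2^j/a^2$; these numbers tend to infinity uniformly. Set $v_i=c_0^2$ outside $\{1,\dots,p\}$, and partition $\mathbb Z$ into consecutive intervals $E_{j,n}$ with $v(E_{j,n})=\sigma_j+O(1)$.

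A *cell* is a nonempty intersection of a class with one of its rectangles $E_{j,n}\times E_{j,n'}$. Its *representative* is the lower left corner of the rectangle if that corner is in the cell, and any member otherwise. The cell and its representative are *regular* if all the rectangles $E_{j,n+s}\times E_{j,n'+t}$ with $|s|,|t|\le T$ lie in the class. For a representative $I$, put $\eta_I=a^2\sigma_j/V_I\asymp\eta$.

*Step 1: irregular cells are negligible.* Let $L^*=\min(L_{\max},H_p)$. By (G), we can choose $T_p\to\infty$ with
$$
\kappa aT_p\to0,\qquad T_p=o(a^2),\qquad T_pL^*/a^2\le L^*-L_{\min}.
$$
Let $\mathcal N(I)$ be the set of short windows whose endpoints are within $\ell_I=T_p|I|/a^2$ of those of $I$. For $J\in\mathcal N(I)$ we have $|J|\sim|I|$ and, by Lemma 7(a), $\pi_J\sim\pi_I$.

Each short $J$ belongs to $\mathcal N(I)$ for at least $c\ell_J^2$ short windows $I$. To see this, note that there are at least $c\ell_J$ admissible lengths close to $|J|$, and for each of them at least $c\ell_J$ admissible positions.

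An irregular representative $J$ is within $O(T|J|/a^2)$ of a line bounding its class. On such a line, the left endpoint is at a block boundary, or the right endpoint is $p$, or the length is $L_{\min}$, $L^*$ or a power of two. Only $O(1)$ of these lines pass near $\mathcal N(I)$. Hence $\mathcal N(I)$ contains at most $C_{\eta,T}T_p$ irregular representatives. Double counting gives
$$
\sum_{J\text{ irregular}}\pi_J\le C_{\eta,T}\sum_{I\text{ short}}T_p\,\ell_I^{-2}\pi_I\le C_{\eta,T}\,\Lambda^*(u)/T_p=o\{\Lambda^*(u)\}.\tag{A.11}
$$

The sum of $w_J$ over a cell with representative $I$ is at most $C\eta^2\pi_I$. For a regular cell it is $\{1+o(1)\}\eta_I^2\pi_I/4$, since both sides of the rectangle have $v$-mass $\sigma_j+O(1)$. Consequently,
$$
\sum_{I\text{ regular}}\frac{\eta_I^2}4\pi_I\sim\Lambda^*(u),\qquad\sum_{I\text{ representative}}\pi_I\le C\eta^{-2}\Lambda^*(u).\tag{A.12}
$$

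*Step 2: the maximum over representatives.* Define $\Lambda_\eta(u)$ like $\Lambda_2(u)$, but using only representatives. Breaking ties in a fixed order, we have $\Lambda_\eta(u)=\sum_IP_I$. Here $P_I$ is the probability that $Q(I)>u$ and that $I$ is the maximizing representative of its block.

Let $I$ be regular, and let $J_{st}$, $|s|,|t|\le T$, be the corners of the surrounding rectangles, with $J_{00}=I$. By Lemma 7(c),
$$
2a^2\|A_{J_{st}}-A_{J_{s't'}}\|_F^2=\eta_I(|s-s'|+|t-t'|)+o(1),
$$
$$
\mu_I\{a(A_{J_{st}}-A_I)\}=-\eta_I(|s|+|t|)/2+o(1).
$$
Apply Lemma 3(b) to linear combinations of the matrices $a(A_{J_{st}}-A_I)$. Consider any sequence of such $I$ along which $\eta_I\to\eta'$. Conditionally on $Q(I)>u$, the variables $a\{Q(J_{st})-Q(I)\}$ converge jointly in law to
$$
W_1(s\eta')+W_2(t\eta'),
$$
where $W_1,W_2$ are independent copies of the process in Lemma 2.

The limits with $(s,t)\ne(0,0)$ have no atoms. They are all negative exactly when $W_1(s\eta')<0$ and $W_2(s\eta')<0$ for all $0<|s|\le T$. As $T\to\infty$, the probability of this event tends to $\eta'^2\nu^2(\sqrt{\eta'})/4$. The convergence is uniform over $\eta'\asymp\eta$, because $\mathbb P\{W_1(s\eta')\ge0\}\le e^{-|s|\eta'/8}$.

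Every other representative $J$ of the block has $d(I,J)\ge c\eta T$. For $x\le a^2/2$, at most $C_\eta(1+x)^2$ representatives have $d(I,J)\le x$. The whole block has at most $p^{o(1)}$ representatives, and $p^{o(1)}e^{-ca^2}\to0$. By Lemma 7(d), the probability that $Q(I)>u$ and some such $J$ has $Q(J)\ge Q(I)$ is at most $\pi_I\{\omega_\eta(T)+o(1)\}$, where $\omega_\eta(T)\to0$ as $T\to\infty$.

Thus, uniformly over regular $I$, the difference $P_I/\pi_I-\eta_I^2\nu^2(\sqrt{\eta_I})/4$ vanishes as $p\to\infty$ and then $T\to\infty$. For irregular $I$, use $P_I\le C\pi_I$. By (A.11) and (A.12),
$$
\limsup_{p\to\infty}\Big|\frac{\Lambda_\eta(u)}{\Lambda^*(u)}-1\Big|\le\sup_{0<x\le C\eta}|\nu^2(\sqrt x)-1|.\tag{A.13}
$$

*Step 3: the remaining windows.* Put $\varepsilon=\eta^{1/4}$ and $u_n=u-\varepsilon(0.8)^n/a$. Consider a cell with representative $I_0$. Bisect both sides of its rectangle repeatedly, and choose one window in each nonempty piece of the cell. At level $n$ there are at most $4^n$ pieces.

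Each $J$ in the cell determines a chain $I_0,I_1,\dots$ of chosen windows that ends at $J$ and satisfies $d(I_n,I_{n-1})\le C\eta2^{-n}$. Suppose that $Q(J)>u$ and $Q(I_0)\le u_0$. At the first $n$ with $Q(I_n)>u_n$, we have
$$
Q(I_n)>u_0,\qquad a\{Q(I_n)-Q(I_{n-1})\}>\varepsilon(0.8)^n/4 .
$$
Apply Lemma 7(e) at level $u_0$, and Lemma 7(a). The probability that $Q(I_0)\le u_0$ and some $J$ in the cell has $Q(J)>u$ is then at most $\pi_{I_0}\omega(\eta)$, where
$$
\omega(\eta)=C\sum_{n\ge1}4^n\exp\{-c\eta^{-1/4}(0.8\sqrt2)^n\}.
$$
Since $0.8\sqrt2>1$, we have $\omega(\eta)=o(\eta^2)$ as $\eta\to0$. By (A.12),
$$
\Lambda_\eta(u)\le\Lambda_2(u)\le\Lambda_\eta(u_0)+C\eta^{-2}\omega(\eta)\Lambda^*(u).
$$
Finally, $\Lambda^*(u_0)\sim e^{\varepsilon}\Lambda^*(u)$. Apply (A.13) at $u$ and at $u_0$, and let $\eta\to0$. By Lemma 2, the result follows. ∎

**Proof of Theorem 2.** Fix $x$ and let $u=b_p+x/a$. By Lemma 3(a) and (A.10), the windows longer than $H_p$ contribute at most
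$$
Cpa^3e^{-u^2/2}/H_p\le Ca^4/\log^7p\to0
$$
to $\Lambda(u)$. Lemma 8 and (A.9) therefore give $\Lambda(b_p+x/a)\to e^{-x}$.

The function $R_I'$ is increasing, and $R_I'(2)\to2$ uniformly in $I$ by (A.2). So for large $p$, every $u^3e^{-R_I(u)}$ decreases strictly to zero on $[2,\infty)$, and so does $\Lambda$.

Thus $e^{-\Lambda(b_p+x/a)}$ and $\mathbb P(Q_{\max}\le b_p+x/a)$ are monotone in $x$ on the relevant range and converge to the same continuous distribution function. The convergence is therefore uniform. The claims about $\hat h_\alpha$ follow. ∎

**Proof of Theorem 3.** Condition (A) holds with $K_0=\sup f$. By Parseval's identity, the squared autocovariances sum to $\tau_2<\infty$. Take $M_p=L_{\min}$. Then $\operatorname{tr}\Sigma^2\le\tau_2p$ and $r_p\to0$, and (F) holds for any $m_p\to\infty$ with $m_p=o(L_{\min}/\log p)$. Condition (G) holds because $\varrho>1$.

Szegő's theorem (Grenander and Szegő 1958) gives $\operatorname{tr}\Sigma_I^k\sim\tau_k|I|$ for $k=2,3$. Also $v_i\le\tau_2$, and $v_i\to\tau_2$ uniformly for $L_{\min}\le i\le p-L_{\min}$. By Lemma 3(a), for $u\sim a$,
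$$
\Lambda(u)=\frac{u^3e^{-u^2/2}}{4\sqrt{2\pi}}\sum_{\ell=L_{\min}}^{L_{\max}}\frac{n_\ell}{\ell^2}\exp\Big[\{1+o(1)\}\frac{\sqrt2\,\chi u^3}{3\sqrt\ell}\Big],
$$
where $0\le n_\ell\le Cp$, and $n_\ell\sim p$ for $\ell=O(L_{\min})$.

In case (a), dominated convergence shows that the sum is asymptotic to $N\mathcal H$. The stated centering therefore makes $\Lambda$ tend to one. By the proof of Theorem 2, it differs from the centering in Theorem 1 by $o(1/a)$.

In case (b), bound the exponent above by its value at $L_{\min}$. For a lower bound, keep only the terms with $\ell\le(1+1/\log p)L_{\min}$. This gives
$$
\log\Lambda(u)=\log N-\frac{u^2}2+\{1+o(1)\}\frac{\sqrt2\,\chi u^3}{3\sqrt{L_{\min}}}+O(\log\log p).
$$
Put $u=b_p$, use $\Lambda(b_p)\to1$ and $b_p\sim a$, and solve for $b_p-a$. ∎

### Sharpness of the Conditions

**Proof of Proposition 1.** Write $L=L_{\min}$ and $w=\gamma/a$. Let
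$$
U_i=\sqrt{1-w}\,\xi_i+\sqrt w\,\zeta_{i\bmod L},
$$
where all $\xi_i$ and $\zeta_j$ are independent standard normal variables. Then $\Sigma_I=\mathrm{Id}$ for every window, and $\rho(I,J)=w^2$ for disjoint windows.

Put $e=\zeta/\|\zeta\|_2$, which is independent of $\|\zeta\|_2$. Each window contains every coordinate of $\zeta$ exactly once. Ordering the coordinates of $\xi_I$ by their residues, we get
$$
\sum_{i\in I}U_i^2=(1-w)\|\xi_I\|_2^2+2\sqrt{w(1-w)}\,\|\zeta\|_2\,\xi_I^Te+w\|\zeta\|_2^2 .
$$
We have $\|\zeta\|_2-\sqrt L=O_P(1)$ and $\max_I|\xi_I^Te|=O_P(a)$. Replacing $\|\zeta\|_2$ by $\sqrt L$ in the middle term therefore changes $aQ_{\max}$ by $O_P(a^2\sqrt{w/L})=o_P(1)$. Hence
$$
a(Q_{\max}-b_p)=X_p+\gamma\,\frac{\|\zeta\|_2^2-L}{\sqrt{2L}}+o_P(1),
$$
where $X_p$ depends only on $(\xi,e)$.

Suppose that the left side tends to the Gumbel law. Then $X_p$ is tight. Passing to a subsequence, the Gumbel law is the convolution of some law with $N(0,\gamma^2)$. The mass of such a convolution on $(-\infty,-x]$ is at least $c\,\Phi\{-(x+C)/\gamma\}$. For large $x$ this exceeds $\exp(-e^x)$, a contradiction. ∎
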